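# The Average Run Length of Online Covariance Change-Point Detection in High Dimensions under Finite Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the moving-window rule of Li and Li for detecting a change in a high-dimensional covariance matrix. The observations are centered, $M$-dependent linear images of independent innovations with bounded $q$th moments. The threshold $a$ grows at least like $\sqrt{\log H}$ and at most like a small power of $\min(H,r)$, where $H$ is the window size and $r$ is the stable rank of the covariance. For $q\ge4$ we prove that the average run length (ARL) is asymptotic to $\gamma=(\pi^2-9)H/\{12a\phi(a)\}$, with $\phi$ the standard normal density, provided that $\gamma=o(a^{q/2}H^{q/4}r^{q/2-1})$. The formula of Li and Li is asymptotically about $1.72$ times this value. The proviso cannot be weakened, even for independent data with identity covariance. We then clip the squared inner products in the statistic. For identically distributed observations, the clipped rule has ARL asymptotic to $\gamma$ without the proviso and for every $q>2$. For an immediate change, and under conditions on its size, both rules have the same first-order delay in probability, which we determine. When the scale is estimated, the ARL formulas hold conditionally on the training sample.

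## 1. Introduction

An online detection procedure raises an alarm when a data stream shows evidence of a change. Its threshold is usually set so that the average run length (ARL), the mean time to a false alarm, takes a large prescribed value. Calibration therefore depends on the far tail of the monitoring statistic. In sensor networks and brain imaging, this tail is needed for data that are high-dimensional, serially dependent and non-Gaussian.

The classical theory is due to Page (1954), Lorden (1971) and Siegmund (1985), among others. For high-dimensional covariance matrices, Avanesov and Buzun (2018) calibrate window statistics by the bootstrap. Bao, Cheong, Li and Qiu (2026) obtain a Brownian limit for a spectral monitor, for independent data with more than four moments. Tang, Chen, Li and Yu (2026) give false alarm inequalities for mean changes in independent heavy-tailed data. The closest work is Li and Li (2019), whose Theorem 1 states an explicit ARL formula for $M$-dependent data with four moments. Its proof replaces the statistic by a Gaussian weak limit and then lets the threshold diverge. Weak convergence does not control such rare events, and we know of no later result that does so for this rule.

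We consider the same problem. For $p$-dimensional observations $X_1,X_2,\ldots$ with covariance matrices $\Sigma_i$, the hypotheses are
$$H_0:\ \Sigma_i=\Sigma\text{ for all }i,\qquad H_1:\ \Sigma_i=\Sigma\text{ for }i\le\tau,\quad \Sigma_i=\Sigma'\ne\Sigma\text{ for }i>\tau .$$

We obtain four results in the model of Section 2; the first three use the growth condition (C2). First, we prove an asymptotically exact ARL formula for the rule of Li and Li, under $q\ge4$ moments and below a critical run length. It corrects their constant. Second, we show that the critical run length is sharp. With four moments and identity covariance, the formula holds for all admissible distributions if and only if the target ARL is $o(Hp\log p)$. Third, we remove this barrier. For identically distributed observations, a clipped rule obeys the formula with only $2+\varepsilon$ moments, up to run lengths exponential in a small power of the smaller of the window size and the stable rank. Finally, for immediate changes of suitable size we find the delay of both rules to first order in probability.

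Our methods build on earlier ideas. The competition between a Gaussian tail and one large observation is classical for sums (Nagaev, 1979). We use the smooth maximum and Slepian–Stein interpolation of Chernozhukov, Chetverikov and Kato (2013). Relative errors for maxima of independent sums were obtained by Kuchibhotla, Mukherjee and Banerjee (2021), and studentized U-statistics are treated in arXiv:2612.09435. Here we need relative errors for a moving degenerate U-statistic of dependent data.

Section 2 describes the model and the rules, and Section 3 states the results. Section 4 gives a numerical comparison and Section 5 concludes. Proofs are in the Appendix.

## 2. Methodology

### 2.1. Modeling spatial and temporal dependence

Following Li and Li (2019), we take the mean to be zero and assume that, for each $n$,
$$X_i=\Gamma_iZ,\qquad i=1,\ldots,n. \tag{2.1}$$
The matrices $\Gamma_i$ are deterministic. The vector $Z$ has independent coordinates with $Ez_\alpha=0$, $Ez_\alpha^2=1$ and $E|z_\alpha|^q\le K$. The numbers $q>2$ and $K$, and the known integer $M\ge0$ below, are fixed. Everything else may depend on $p$, and limits are taken as $p\to\infty$.

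**(C1)** Families of observations whose index sets are more than $M$ apart are independent. Before any change, $C(h)=E(X_iX_{i+h}^T)$ does not depend on $i$.

Let $r=\operatorname{tr}(\Sigma^2)/\|\Sigma\|^2$, where $\|\cdot\|$ is the spectral norm. For $M=0$, the trace condition of Li and Li is equivalent to $r\to\infty$. We relate $r$ to the window size $H$ and the threshold $a$ as follows.

**(C2)** $a\to\infty$, $\log H=O(a^2)$ and $a=O\{\min(H,r)^{c_q}\}$. Here $c_q=1/200$ for $q\ge4$, and $c_q=(q-2)/3000$ for $2<q<4$.

The requirement $\log H=O(a^2)$ is weaker than their $H=o(e^{a^2/2})$. The upper bound on $a$ is additional, and we have not optimized $c_q$.

### 2.2. Test statistic

For $M+2\le t\le H-M-2$, put
$$\alpha_t=\frac{H-t-M}{t-M-1},\qquad \beta_t=\frac{(t-M)(H-t-M)}{t(H-t)-M(M+1)/2}.$$
Let $A_t(i,j)$ equal $\alpha_t$ if $i,j\le t$, $\alpha_{H-t}$ if $i,j>t$, and $-\beta_t$ otherwise. Define $w_H(i,j)=H^{-1}\sum_tA_t(i,j)$ when $1\le i,j\le H$ and $|i-j|>M$, and $w_H(i,j)=0$ otherwise. With $w^n_{ij}=w_H(i-n+H,j-n+H)$ and $0<b\le\infty$, set
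$$J_n^b=\frac1H\sum_{i,j}w^n_{ij}\min\{(X_i^TX_j)^2,b\}. \tag{2.2}$$
The statistic of Li and Li is $J_n^\infty$. A finite $b$ gives the clipped statistic.

The weights converge to the Anderson–Darling kernel
$$w(x,y)=-1-\log\max(x,y)-\log\{1-\min(x,y)\},\qquad (x,y)\in(0,1)^2,$$
which we extend by zero. Let $\varrho(t)=\iint w(x,y)w(x+t,y+t)\,dx\,dy\big/\iint w^2$.

**Proposition 1.** We have $\iint w^2=\pi^2/3-3$ and, as $t\to0$,
$$\varrho(t)=1-\kappa|t|+o(|t|),\qquad \kappa=6/(\pi^2-9).$$
Moreover,
$$\Psi(x):=\iint_{[0,x]^2}w=-x^2\log x-(1-x)^2\log(1-x)-x(1-x)$$
is strictly increasing on $[0,1/2]$, and $\Psi(x)\sim x^2\log(1/x)$ as $x\to0$.

### 2.3. Stopping rule

Monitoring starts after a training sample of size $n_0\ge H$. Define
$$\sigma^2=4\Big(\frac{\pi^2}3-3\Big)\sum_{|h_1|,|h_2|\le M}\operatorname{tr}^2\{C(h_1)C(h_2)\}, \tag{2.3}$$
$$T^b=\inf\{n-n_0:\ n>n_0,\ |J_n^b|>a\sigma\}.$$
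Since $\|C(h)\|_F^2\le\operatorname{tr}(\Sigma^2)$, we have $\sigma\asymp\operatorname{tr}(\Sigma^2)$. Section 3.3 treats estimation of $\sigma$. For the clipped rule we use one more condition.

**(C3)** $b=\lambda\sigma$, where $a=O(\lambda)$ and $\lambda=O(a^{12})$. Under $H_0$ the $X_i$ are identically distributed.

## 3. Asymptotic Results

### 3.1. Average run length

Let $E_\infty$ denote expectation under $H_0$, let $\phi$ be the standard normal density, and put
$$\gamma=\frac{H}{2\kappa a\phi(a)}=\frac{(\pi^2-9)H}{12a\phi(a)},\qquad \gamma_q=a^{q/2}H^{q/4}r^{q/2-1}.$$

**Theorem 1.** Assume $H_0$, (2.1) with $q\ge4$, and (C1)–(C2). For some constant $c>0$,
$$c\min(\gamma,\gamma_q)\le E_\infty T^\infty\le\{1+o(1)\}\gamma .$$
If $\gamma=o(\gamma_q)$, then $E_\infty T^\infty\sim\gamma$, and $T^\infty/\gamma$ converges in distribution to a standard exponential variable.

**Remark 3.1.** Theorem 1 of Li and Li (2019) gives the value $H+\int_H^\infty\exp(-2e^{g})\,dt$, where $e^g=4(2\pi)^{-1/2}v\,e^{v^2-av}$ and $v=\sqrt{2\log(t/H)}$. Substituting $x=8a\phi(a)t/H$ gives $2e^g=x(v/a)e^{(v-a)^2/2}$. This tends to $x$ for fixed $x>0$, and it is eventually at least $x/2$ for all $x\ge1$. By dominated convergence, their value is asymptotic to
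$$H/\{8a\phi(a)\}=(\kappa/4)\gamma\approx1.72\gamma .$$
Their proof uses the correlation $(1-|t|)^4$ in place of $\varrho$. Their assumptions and ours hold together, for example, for independent $N(0,I_p)$ data with $a^2=4\log H$ and $p=H^3$.

The next theorem shows that correcting the constant is not enough.

**Theorem 2.** Let $M=0$, and let all coordinates of all observations be independent copies of a standardized variable $z$ with $Ez^4\le K$ and $E|z^2-1|\ge1/K$. Assume (C2) with $q=4$ and $r=p$. There are $A,c>0$, depending only on $K$, such that
$$E_\infty T^\infty\le\frac{1+o(1)}{\gamma^{-1}+c\,p\,P(z^2>Aa\sqrt H\,p)}. \tag{3.1}$$
For every $q\ge4$ there are laws of $z$, depending on $p$, with $E|z|^q\le1+E|N(0,1)|^q$ and
$$E_\infty T^\infty\le\frac{1+o(1)}{\gamma^{-1}+c'\gamma_q^{-1}}$$
for a constant $c'>0$. For these laws, $E_\infty T^\infty\sim\gamma$ if and only if $\gamma=o(\gamma_q)$.

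**Remark 3.2.** Since $a^2\sim2\log(\gamma/H)$, the condition $\gamma=o(\gamma_4)$ is equivalent to $\gamma=o(Hr\log r)$. Failure also occurs for fixed distributions. For standardized Student coordinates with $\nu>4$ degrees of freedom, (3.1) bounds the ARL by a multiple of $a^{\nu/2}H^{\nu/4}p^{\nu/2-1}$, which is polynomial in $a$.

Clipping removes both the critical run length and the need for a fourth moment.

**Theorem 3.** Assume $H_0$, (2.1) with any $q>2$, and (C1)–(C3). Then $E_\infty T^b\sim\gamma$, and $T^b/\gamma$ converges in distribution to a standard exponential variable.

Thus the clipped rule can be calibrated explicitly for $\log(\gamma/H)$ up to order $\min(H,r)^{2c_q}$.

### 3.2. Detection delay

Consider the immediate change $\tau=n_0$. Put $\Delta=\|\Sigma'-\Sigma\|_F$ and $\theta=a\sigma/(H\Delta^2)$. Let $d=H\Psi^{-1}(\theta)$, with the inverse taken on $[0,1/2]$.

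**Theorem 4.** Assume (2.1), (C1), $a\to\infty$, $\|\Sigma'\|_F=O(\|\Sigma\|_F)$ and $\limsup\theta<\Psi(1/2)$. Then $T^b/d\to1$ in probability in each of the following cases.

(i) $b=\infty$ and $q\ge4$.

(ii) $q>2$, the observations are identically distributed on each side of the change, and $\|\Sigma'\|=O(\|\Sigma\|)$. The level $b=\lambda\sigma$ satisfies $\log^5H=O(\lambda)$ and $b\,r^{1-\min(q,4)/2}=O(\Delta^2)$.

Under (C2), the choice $\lambda=\max(a,\log^5H)$ has the order required by (C3). For $q\ge4$, the last condition in (ii) reads $\sqrt\lambda\,\|\Sigma\|=O(\Delta)$.

**Remark 3.3.** The delay bound of Li and Li has leading term $H\sqrt\theta$. As $\theta\to0$ we have $d\sim H\sqrt{2\theta/\log(1/\theta)}$, which is of smaller order. Their bound concerns the mean, whereas Theorem 4 is a limit in probability. We make no claim about the mean, which also depends on rare paths where the change leaves the window undetected.

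### 3.3. Training sample

Following Li and Li, estimate $\operatorname{tr}\{C(h_1)C(h_2)\}$ by the average of $(X_{v+h_2}^TX_u)(X_{u+h_1}^TX_v)$. We average over $M<u,v\le n_0-M$ with $|u-v|>3M$. Substitution in (2.3) gives $\hat\sigma$. Let $\hat T$ use the threshold $a\hat\sigma$ and, in the clipped case, the level $\hat b=2^{\lceil\log_2(\lambda\hat\sigma)\rceil}$.

**Theorem 5.** Assume the conditions of Theorem 1 with $\gamma=o(\gamma_q)$, or those of Theorem 3. For the corresponding rule, $\hat T/\gamma$ is asymptotically standard exponential, and
$$E_\infty(\hat T\mid X_1,\ldots,X_{n_0})/\gamma\to1\quad\text{in probability}.$$
Under the conditions of Theorem 4, $\hat T/d\to1$ in probability.

## 4. Numerical Comparison

This section is illustrative, and we ran no new simulations. For moderate $H$, monitoring at discrete times lengthens the run. The overshoot approximation of Siegmund (1985) suggests using $\gamma^+=\gamma\exp(0.583\,a\sqrt{2\kappa/H})$. Under (C2), $\gamma^+\sim\gamma$; we do not prove that $\gamma^+$ is more accurate. The Monte Carlo values below are from Table 1 of Li and Li (2019), with Gaussian data, $H=100$ and $M=0$.

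| $a$ | Li–Li formula | $\gamma$ | $\gamma^+$ | Monte Carlo, $p=200$ | Monte Carlo, $p=1000$ |
|---|---|---|---|---|---|
| 3.04 | 1002 | 610 | 1170 | 1178 | 1302 |
| 3.42 | 3008 | 1840 | 3860 | 3067 | 3850 |
| 3.58 | 5038 | 3080 | 6690 | 5118 | 6570 |

At this window size the overshoot factor is about two and should not be omitted. It is close to the factor $1.72$ of Remark 3.1, which may explain why the earlier formula agreed with simulations.

## 5. Conclusion

Under (C1)–(C2) and $q\ge4$ moments, the ARL of the Li–Li rule is asymptotic to $\gamma$ when $\gamma=o(\gamma_q)$, and this range is sharp. Under (C3), clipping extends the formula to the whole range (C2) and to every $q>2$. It preserves the first-order delay under the conditions of Theorem 4. The best exponent in (C2) remains open.

## 6. Appendix: Technical Details

A *block* $\mathcal N$ consists of $mH$ consecutive monitoring times, with $m$ a fixed integer. Sums over observations are restricted to the $O(H)$ indices in its windows. We write $\|U\|_\infty=\max_{n\in\mathcal N}|U_n|$, and $\|\cdot\|_s$ for the $L^s$ norm when $s<\infty$. Constants $C,c>0$ may depend on $M,q,K,m$ and the constants in the assumptions. All estimates are uniform in the position of the block.

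A quantity, or an event through its probability, is *negligible* if it is $O(e^{-ca^3})$. Under (C2), $\min(H,r)\ge ca^{200}$, and a union of $H^C$ uniformly negligible events is negligible.

Kernels satisfy $g_{ij}(x,y)=g_{ji}(y,x)$ and vanish for $|i-j|\le M$. We also write $g_{ij}$ for $g_{ij}(X_i,X_j)$. A kernel is *canonical* if $Eg_{ij}(x,X_j)=0$ for all $x$. The *canonical part* of any kernel is
$$g_{ij}(x,y)-Eg_{ij}(x,X_j)-Eg_{ij}(X_i,y)+Eg_{ij}.$$
The norm $\|g_{ij}\|_{\rm op}$ is that of the integral operator between the $L^2$ spaces of the laws of $X_i$ and $X_j$.

For canonical kernels, $E(g_{ij}g_{kl})=0$ whenever one index is more than $M$ from the other three. Each term is therefore correlated with $O(1)$ others, and
$$E\Big(\sum g_{ij}\Big)^2\le C\sum\|g_{ij}\|_2^2. \tag{6.1}$$

### 6.1. Proof of Proposition 1

Let $(x,y)$ be uniform on $\{0<x<y<1\}$. Both $\log y$ and $\log(1-x)$ have mean $-1/2$ and second moment $1/2$. Their product has mean
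$$-2\int_0^1\{(1-y)\log(1-y)+y\}\log y\,dy=\pi^2/6-3/2 .$$
Hence $\iint w^2=\pi^2/3-3$.

Let $w_t(x,y)=w(x+t,y+t)$ with $t>0$. On the common support, $\iint(w-w_t)^2\le C\int_0^1y\log^2(1+t/y)\,dy=o(t)$. The rest consists of four boundary strips of width $t$. Each contributes $t\int_0^1(1+\log y)^2dy+o(t)=t+o(t)$. Thus $2\{1-\varrho(t)\}\iint w^2=4t+o(t)$, which gives $\kappa$.

Finally, $\Psi'(x)=2\int_0^xw(y,x)\,dy=2\{(1-x)\log(1-x)-x\log x\}$. This is strictly concave on $(0,1/2)$ and vanishes at both ends, so it is positive there. Integration gives the formula for $\Psi$ and its behavior at zero. $\square$

### 6.2. Auxiliary lemmas

**Lemma 1.** The weights are symmetric, and invariant under $(i,j)\mapsto(H+1-i,H+1-j)$. They have the following properties.

(a) For $1\le i<j-M$ and $j\le H$, $|w_H(i,j)|\le C\log\{eH/(j-i)\}$. If also $j<H$, then $|w_H(i,j+1)-w_H(i,j)|\le C/(j-i)$.

(b) The row sums $\rho_i^n=\sum_jw^n_{ij}$ satisfy $\sum_i\rho_i^n=0$ and $\sum_i|\rho_i^n|\le C\log H$.

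(c) For $|h_1|,|h_2|\le M$, the function $w_H(\lceil Hx\rceil+h_1,\lceil Hy\rceil+h_2)$ is within $CH^{-1/2}\log H$ of $w$ in $L^2(\mathbb R^2)$.

(d) For $1\le k\le H$,
$$\sum_{i,j>H-k}w_H(i,j)=H^2\Psi(k/H)+O\{k\log(eH/k)+k^2H^{-1}\log H\}.$$

*Proof.* The symmetries are immediate. For $j-i>M$,
$$Hw_H(i,j)=\sum_{t\ge j}\alpha_t+\sum_{t<i}\alpha_{H-t}-\sum_{i\le t<j}\beta_t .$$
Here $\alpha_t=H/t-1+O(H/t^2)$ and $\beta_t=1+O\{1/t+1/(H-t)\}$. Therefore
$$w_H(i,j)=-1-\log\frac{j(H+1-i)}{H^2}+O\Big(\frac1j+\frac1{H+1-i}+\frac{\log H}H\Big). \tag{6.2}$$
The increment in $j$ is zero or $-(\alpha_j+\beta_j)/H=O(1/j)$. This proves (a).

For (c), use (6.2) outside strips of width $C/H$ around the diagonal and the boundary. On the strips, both functions have squared integral $O(H^{-1}\log^2H)$. For (d), reflect and sum (6.2). The omitted diagonal band contributes $O\{k\log(eH/k)\}$.

For (b), fix $t$ and keep only pairs with $|i-j|>M$. The three values of $A_t$ occur $(t-M)(t-M-1)$, $(H-t-M)(H-t-M-1)$ and $2t(H-t)-M(M+1)$ times, so the total is zero. A row with $M<i\le t-M$ has sum
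$$(t-2M-1)\alpha_t-(H-t)\beta_t=O(H/t^2).$$
Indeed, after division by $H-t-M$, both terms equal $1-M/t+O\{t^{-2}+t^{-1}(H-t)^{-1}\}$. The other rows $i\le t$, at most $2M$ in number, differ from this by $O(H/t)$. With the reflected bound for $i>t$, the absolute row sums total $O\{H/t+H/(H-t)\}$. Sum over $t$ and divide by $H$. $\square$

Part (b) of the next lemma is a crude dependent version of the inequalities of Giné, Latała and Zinn (2000). We use the martingale approach of Houdré and Reynaud-Bouret (2003).

**Lemma 2.** (a) For martingale differences $d_j$ in a Hilbert space, $y>0$ and $k\ge1$,
$$P\Big(\Big\|\sum d_j\Big\|>5ky,\ \max_j\|d_j\|\le y,\ \sum E_{j-1}\|d_j\|^2\le y^2\Big)\le2e^{-k}.$$

(b) Assume (C1)–(C2), and let $g_{ij}$ be canonical with $\sum\|g_{ij}\|_2^2\le y^2$. Let $\mathcal G$ be the event that $|g_{ij}|\le y$ for all $i,j$ and $\sum_j\|g_{ij}(X_i,\cdot)\|_2^2\le y^2$ for all $i$. Then $\mathcal G\cap\{|\sum g_{ij}|>Ca^6y\}$ is negligible.

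*Proof.* (a) We use Theorem 3.4 of Pinelis (1994). It states that a Hilbert-valued martingale with increments bounded by $D$ and total conditional variance at most $B^2$ has norm at least $x$ with probability at most $2\{eB^2/(xD)\}^{x/D}$.

Stop before the conditional variance exceeds $y^2$, discard increments larger than $y$, and recenter. The recentering has total norm at most $y$. Apply the inequality with $D=2y$, $B=y$ and $x=4ky$.

(b) We apply (a) three times, with $k=a^3$, separately on each residue class modulo $M+1$. Write $\sum g_{ij}=2\sum_jD_j$, where $D_j=\sum_{i<j-M}g_{ij}$. The following bounds hold on $\mathcal G$ outside a negligible event.

Conditioning on $X_j$ gives $|D_j|\le Ca^3y$ for every $j$. Next, let $\xi_i=(g_{ij}(X_i,\cdot)1\{j>i+M\})_j$, an element of the direct sum of the $L^2$ spaces. These vectors are centered, $\sum E\|\xi_i\|^2\le y^2$, and $\|\xi_i\|\le y$ on $\mathcal G$. Hence
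$$\sum_jE(D_j^2\mid X_i,\ i<j-M)=\Big\|\sum_i\xi_i\Big\|^2\le(Ca^3y)^2 .$$
On each residue class the $D_j$ are martingale differences, so a third application proves (b). $\square$

**Lemma 3.** Assume $M$-dependence.

(a) Fix $i$ and $s\ge2$. For $|j-i|>M$ let $\xi_j=f_j(X_i,X_j)$, where $Ef_j(x,X_j)=0$ for all $x$. Then
$$\Big\|\max_n\Big|\sum_jw^n_{ij}\xi_j\Big|\Big\|_s\le C\sqrt H\max_j\|\xi_j\|_s .$$

(b) For canonical kernels, $\big\|\max_{n\in\mathcal N}|H^{-1}\sum w^n_{ij}g_{ij}|\big\|_2\le C\max\|g_{ij}\|_2$.

*Proof.* Normalize the maxima on the right to one.

(a) By reflection it suffices to treat $j>i$. Put $S_k=\sum_{M<j-i\le k}\xi_j$. The Burkholder and Doob inequalities on residue classes give $\|\max_{l\le k}|S_l|\|_s\le C\sqrt k$. By summation by parts and Lemma 1(a), the weighted sum is bounded, for every $n$, by
$$C\max_{k\le H}|S_k|\log(eH/k)+C\sum_{k\le H}|S_k|/k .$$
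Both terms have $L^s$ norm $O(\sqrt H)$; for the first, split $k$ into dyadic ranges.

(b) For an interval $I$, put $S(I)=\sum_{i,j\in I}g_{ij}$. Inside a fixed interval of length $2t$ we have $\|\max_I|S(I)|\|_2\le Ct$. To see this, fix the residue classes modulo $M+1$ of the smaller and the larger index. The maximum over the left endpoint is a submartingale in the right endpoint. At the last right endpoint, the sum is a reverse martingale in the left endpoint. Apply Doob's inequality twice, and then (6.1).

Let $S^*_t$ be the maximum of $|S(I)|$ over all intervals of length at most $t$. Covering the indices by $O(H/t)$ overlapping intervals of length $2t$ gives $\|S_t^*\|_2\le C\sqrt{Ht}$. The split at $t$ contributes
$$H^{-2}\{(\alpha_t+\beta_t)S(I_1)+(\alpha_{H-t}+\beta_t)S(I_2)-\beta_tS(I_1\cup I_2)\},$$
where $I_1,I_2$ are the two parts of the window. The required norm is thus at most $CH^{-2}\sum_{t\le H}(H/t)\sqrt{Ht}\le C$. $\square$

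Put $Q_{ij}=\Gamma_i^T\Gamma_j/\sqrt\sigma$. For $|i-j|>M$, the variable $X_i^TX_j/\sqrt\sigma$ has the law of $Z^TQ_{ij}Z'$, where $Z'$ is an independent copy of $Z$. Under $H_0$,
$$\|Q_{ij}\|_F\le C,\qquad\|Q_{ij}\|^2\le C/r. \tag{6.3}$$

**Lemma 4.** Let $Q$ satisfy (6.3) and let $\zeta=Z^TQZ'$. For $1\le s\le q/2$ and $\lambda\ge0$,
$$E(|\zeta|^{2s};\ \zeta^2>\lambda)\le C\epsilon_s,\qquad\epsilon_s:=r^{1-s}+\exp(-c\lambda^{1/4}).$$

*Proof.* Put $u=2s$. Let $g_\alpha$ be vectors with $\sum\|g_\alpha\|^2\le B^2$, and let $D=\sum\|g_\alpha\|^u\le B^u$. We claim that, for $t\ge0$,
$$E\Big(\Big\|\sum z_\alpha g_\alpha\Big\|-tB\Big)_+^u\le C(D+B^ue^{-ct}). \tag{6.4}$$
Split each summand according to whether its norm exceeds $B$, and center both parts. By Lemma 2(a), the sum of the small parts has an exponential tail on the scale $B$. By Rosenthal's inequality, the sum of the large parts has $u$th moment at most $C\{(D/B^{u-2})^{u/2}+D\}\le CD$. This proves (6.4).

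Rescale so that $\|Q\|_F\le1$, and put $V=\|QZ'\|$. The $u$th powers of the row norms of $Q$ sum to at most $Cr^{1-s}$, and so do those of the column norms. Thus (6.4) gives $E(V^u;V>2t)\le C(r^{1-s}+e^{-ct})$. Applied conditionally on $Z'$, it gives $E(|\zeta|^u\mid Z')\le CV^u$ and
$$E(|\zeta|^u;|\zeta|>2tV)\le C\sum_\alpha E|(QZ')_\alpha|^u+Ce^{-ct}EV^u\le C(r^{1-s}+e^{-ct}).$$
If $|\zeta|>4t^2$, then $V>2t$ or $|\zeta|>2tV$. Take $\lambda=16t^4$. $\square$

### 6.3. Alarm probabilities for a bounded kernel

In this subsection assume $H_0$, (C1)–(C2), $a=O(\lambda)$ and $\lambda=O(a^{12})$. Identical distributions are not required. Let $h_{ij}$ be the canonical part of $\min\{(x^Ty)^2/\sigma,\lambda\}$, and $h^*_{ij}$ that of $\{(x^Ty)^2/\sigma-\lambda\}_+$. Put
$$U_n=H^{-1}\sum_{i,j}w^n_{ij}h_{ij}.$$
Then $|h_{ij}|\le2\lambda$, and Lemma 4 gives $E|h_{ij}^*|^s\le C\epsilon_s$.

**Lemma 5.** We have $\|h_{ij}\|_{\rm op}=O(a^{-50})$ and $\operatorname{Cov}(U_n,U_{n'})=\varrho\{(n-n')/H\}+O(a^{-50})$.

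*Proof.* First let $q\ge4$. Write $\Xi=ZZ^T-I$ and $\Xi'=Z'Z'^T-I$. For symmetric matrices $A,B$,
$$E\{\operatorname{tr}(\Xi A)\operatorname{tr}(\Xi B)\}=2\operatorname{tr}(AB)+\sum_\alpha(Ez_\alpha^4-3)A_{\alpha\alpha}B_{\alpha\alpha}. \tag{6.5}$$
The unclipped canonical kernel is
$$h^\circ_{ij}=h_{ij}+h^*_{ij}=\operatorname{tr}\{(X_iX_i^T-\Sigma)(X_jX_j^T-\Sigma)\}/\sigma .$$
By (6.5), $\operatorname{Var}(X_i^TAX_i)\le C\|\Sigma\|^2\|A\|_F^2$, so $\|h^\circ_{ij}\|_{\rm op}\le C/r$. Also $\|h^*_{ij}\|_2=O(a^{-100})$. Hence $\|h_{ij}\|_{\rm op}=O(a^{-100})$.

In the covariance, quadruples of indices with diameter $O(1)$ contribute $O(H^{-1}\log^2H)$. Up to interchanging $k$ and $l$, every other nonzero term has $k=i+h_1$, $l=j-h_2$, $|h_1|,|h_2|\le M$ and $|i-j|>3M$. For such a term, $(X_i,X_k)$ is independent of $(X_j,X_l)$, so we may represent the latter pair using $Z'$.

Apply (6.5) with $A=Q_{ij}\Xi'Q_{ij}^T$ and $B=Q_{kl}\Xi'Q_{kl}^T$. The diagonal sum has expectation $O(\|Q_{ij}\|^2\|Q_{kl}\|_F^2)=O(1/r)$. With $D=Q_{ij}^TQ_{kl}$ we have $\|D\|_F^2\le C/r$ and
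$$E\operatorname{tr}(AB)=E(Z'^TDZ')^2-\|D\|_F^2=(\operatorname{tr}D)^2+O(1/r).$$
Therefore
$$E(h^\circ_{ij}h^\circ_{kl})=2\operatorname{tr}^2\{C(h_1)C(h_2)\}/\sigma^2+O(1/r).$$
Sum against the weights, using Lemma 1(c) and (2.3). The result is $\varrho\{(n-n')/H\}+O(r^{-1}+H^{-1/2}\log H)$. By (6.1), replacing $h^\circ$ by $h$ costs $O(a^{-100})$.

Now let $2<q<4$. We compare with the model having the same $\Gamma_i$ and Gaussian $Z$, to which the first part applies. Let primes denote independent copies, and put
$$\mathcal C=E\{h_{ij}(X_i,X_j)h_{ij}(X_i,X_j')h_{ij}(X_i',X_j)h_{ij}(X_i',X_j')\}.$$
This is the sum of the fourth powers of the singular values. Hence $\|h_{ij}\|_{\rm op}^4\le\mathcal C\le\|h_{ij}\|_{\rm op}^2\|h_{ij}\|_2^2$, and $\mathcal C=O(a^{-200})$ in the Gaussian model.

Expand the canonical parts in $\mathcal C$, and in $E(h_{ij}h_{kl})$ for the separated quadruples above. Each becomes a bounded number of terms $\pm E\Phi$, where $\Phi$ is a product of at most four factors $\min(\zeta^2,\lambda)$. Each $\zeta$ is a bilinear form in two distinct independent copies of $Z$, with a matrix satisfying (6.3).

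We use Lindeberg's replacement method. Put $u=\min(q,3)$. As a function of the $\zeta$'s, $\Phi$ is $C\lambda^4$-Lipschitz. Mollifying at scale $\eta$ changes it by at most $C\lambda^4\eta$. The mollified function has second-order Taylor remainder at most $C\lambda^4\eta^{1-u}|x|^u$ for an increment $x$.

Replace the coordinates by Gaussians one at a time. Every $\zeta$ is affine in each coordinate, so the terms of order at most two cancel. As in Lemma 4, the $u$th moments of the slopes sum to $O(r^{1-u/2})$. Take $\eta=r^{-(u-2)/(2u)}$, which is $O(a^{-250})$ by (C2). The total error is $O(\lambda^4\eta)=O(a^{-202})$.

The quadruples of diameter $O(1)$ contribute $O(\lambda^2H^{-1}\log^2H)$ in either model. Both assertions follow. $\square$

Let $\mathcal Z$ be the centered stationary Gaussian process with correlation $\varrho$ and variance one, and put $G_n=\mathcal Z(n/H)$.

**Lemma 6.** Uniformly for $a/20\le u\le2a$, $P(\|G\|_\infty>u)\sim2m\kappa u\phi(u)$.

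*Proof.* The function $\varrho$ is continuous. Strict Cauchy–Schwarz gives $|\varrho(t)|<1$ for $t\ne0$. For such a correlation with $\varrho(t)=1-\kappa|t|+o(|t|)$, Pickands' theorem states that
$$P\Big(\sup_{[0,m]}\mathcal Z>u\Big)\sim m\kappa u\phi(u)\qquad(u\to\infty);$$
see Leadbetter, Lindgren and Rootzén (1983, Theorem 12.2.9).

Since $\operatorname{Var}\{\mathcal Z(t)-\mathcal Z(t')\}\le4-c$, Borell's inequality shows that crossing both $u$ and $-u$ has probability $o\{\phi(u)\}$.

The same variance is at most $C|t-t'|$. By Sudakov–Fernique comparison with Brownian motion and Borell's inequality, the oscillation on some grid interval exceeds $a^{-2}$ with probability at most $CH\exp(-cHa^{-4})$. This is negligible. Finally, a shift of $u$ by $O(a^{-2})$ changes $u\phi(u)$ by a factor $1+o(1)$. $\square$

**Lemma 7.** Uniformly for $a/10\le u\le a+1$, $P(\|U\|_\infty>u)\sim2m\kappa u\phi(u)$.

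*Proof.* Put $g^n_{ij}=w^n_{ij}h_{ij}/H$. Then $|g^n_{ij}|\le Ca^{14}/H$ and $\|g^n_{ij}\|_{\rm op}\le Ca^{-48}/H$.

Let $R_i$ be the vector with coordinates $R_i^n=\sum_jg^n_{ij}$, so that $U=\sum_iR_i$. Let $\tilde R_i$ be the sum of all terms of $U$ having an index within $M$ of $i$. The vector $U-\tilde R_i$ depends only on $\{X_j:|j-i|>M\}$, and $R_i$ has mean zero given these variables. Consequently,
$$\Omega=\sum_iR_i\tilde R_i^T\quad\text{satisfies}\quad E\Omega=\operatorname{Cov}(U).$$

By Lemma 2(a), conditionally on $X_i$ and on each residue class, a row sum over any fixed set of $N$ indices is $O(a^{17}\sqrt N/H)$ outside a negligible event. Also $\tilde R_i=2\sum_{|l|\le M}R_{i+l}+O(a^{14}/H)$. Thus, outside a negligible event,
$$\max_i(\|R_i\|_\infty+\|\tilde R_i\|_\infty)\le Ca^{17}H^{-1/2}. \tag{6.6}$$

*Step 1: concentration of $\Omega$.* We show that, outside a negligible event,
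$$\max_{n,n'}|\Omega_{nn'}-\operatorname{Cov}(G_n,G_{n'})|\le Ca^{-13}. \tag{6.7}$$
The random bounds in this step are all understood in that sense. By (6.6), it suffices to treat $\sum_iR^n_iR^{n'}_{i+l}$ for fixed $|l|\le M$.

Split $i$ into residue classes $\mathcal I$ modulo $\lceil\sqrt H\rceil$. For one class, let $\mathcal O$ be the set of indices more than $2M$ from $\mathcal I$. Restrict both row sums to $\mathcal O$. This deletes $O(\sqrt H)$ terms from each row, and changes the sum over the class by $O(a^{34}H^{-3/4})$.

Given $(X_j)_{j\in\mathcal O}$, the restricted products for $i\in\mathcal I$ are independent. Each is $O(a^{34}/H)$ outside a negligible event and is always bounded by a power of $H$. By Markov's inequality, its conditional $L^2$ norm is therefore also $O(a^{34}/H)$. Lemma 2(a) puts the sum within $O(a^{37}H^{-3/4})$ of its conditional mean. That mean is $\sum_{j,j'\in\mathcal O}f_{jj'}(X_j,X_{j'})$, where
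$$f_{jj'}(x,y)=\sum_{i\in\mathcal I}E\{g^n_{ij}(X_i,x)g^{n'}_{i+l,j'}(X_{i+l},y)\},\qquad|f_{jj'}|\le Ca^{28}H^{-3/2}.$$

The $O(H)$ terms with $|j-j'|\le M$ split into $O(1)$ independent families. Their sum is within $O(a^{31}/H)$ of its mean.

For $|j-j'|>M$, the kernel $f_{jj'}$ is canonical. Conditioning the second factor on $X_i$ gives
$$\|f_{jj'}\|_2\le\sum_{i\in\mathcal I}\|g^n_{ij}\|_{\rm op}\|g^{n'}_{i+l,j'}\|_2\le Ca^{-34}H^{-3/2}.$$
Symmetrize and apply Lemma 2(b) with $y=C(a^{-34}H^{-1/2}+a^{28}H^{-1})$. The event $\mathcal G$ is certain, so these terms sum to $O(a^6y)$.

Adding over the $O(\sqrt H)$ classes, $\Omega_{nn'}$ is within $O(a^{37}H^{-1/4}+a^{-28})=O(a^{-13})$ of a constant. Since $\Omega_{nn'}$ is bounded by a power of $H$, the constant may be replaced by its mean. Lemma 5 now gives (6.7).

*Step 2: interpolation.* Put $\delta=a^{-4}$, $\beta=\delta^{-1}\log(2mH)=O(a^6)$ and
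$$F(x)=\beta^{-1}\log\sum_n(e^{\beta x_n}+e^{-\beta x_n}).$$
Then $\|x\|_\infty\le F(x)\le\|x\|_\infty+\delta$. Let $\chi$ be a fixed smooth nondecreasing function, equal to zero on $(-\infty,-1]$ and one on $[0,\infty)$. For real $v$, let $f(x)=\chi\{(F(x)-v)/\delta\}$. Then
$$1\{\|x\|_\infty>v\}\le f(x)\le1\{\|x\|_\infty>v-2\delta\}.$$
The absolute values of the $k$th partial derivatives of $F$ sum to $O(\beta^{k-1})$ for $k\le3$. For $f$, the sums of orders two and three are therefore $O(a^{10})$ and $O(a^{16})$.

Take $G$ independent of the data. Put $Y_t=\sqrt t\,U+\sqrt{1-t}\,G$ and $\Pi(v)=\sup_{0\le t\le1}P(\|Y_t\|_\infty>v)$. Gaussian integration by parts gives
$$\frac d{dt}Ef(Y_t)=\frac1{2\sqrt t}\sum_iE\{R_i^T\nabla f(Y_t)\}-\frac12E\langle\operatorname{Cov}(G),\nabla^2f(Y_t)\rangle .$$
We have $E\{R_i^T\nabla f(Y_t-\sqrt t\tilde R_i)\}=0$. Subtract this and expand about $Y_t$. The derivative becomes
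$$\tfrac12E\langle\Omega-\operatorname{Cov}(G),\nabla^2f(Y_t)\rangle$$
plus the expectation of a remainder bounded by $Ca^{16}\sum_i\|R_i\|_\infty\|\tilde R_i\|_\infty^2$.

On (6.6), $\|\tilde R_i\|_\infty\le\delta$, so both integrands vanish unless $\|Y_t\|_\infty>v-3\delta$. Using (6.7),
$$\Big|\frac d{dt}Ef(Y_t)\Big|\le C(a^{-3}+a^{67}H^{-1/2})\Pi(v-3\delta)+Ce^{-ca^3}\le a^{-1}\Pi(v-3\delta)+Ce^{-ca^3}. \tag{6.8}$$

*Step 3: iteration.* Integrating (6.8) gives, for all $v$,
$$\Pi(v)\le P(\|G\|_\infty>v-3\delta)+a^{-1}\Pi(v-3\delta)+Ce^{-ca^3}.$$
After $\lceil a^2\rceil$ iterations,
$$\Pi(v)\le(1-a^{-1})^{-1}P(\|G\|_\infty>v-4a^{-2})+a^{-a^2}+Ce^{-ca^3}.$$
With Lemma 6, this proves the upper bound. Integrating (6.8) with $v=u+2\delta$ gives
$$P(\|U\|_\infty>u)\ge P(\|G\|_\infty>u+2\delta)-a^{-1}\Pi(u-\delta)-Ce^{-ca^3}.$$
The bound on $\Pi$ and Lemma 6 then prove the lower bound. $\square$

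The last lemma converts block probabilities into run lengths. Let $P_m$ be the probability that $|J_n^b|>a\sigma$ somewhere in a block of length $mH$.

**Lemma 8.** Let $\eta\to0$. Suppose that $P_m\ge m\eta\{1+o(1)\}$ for each fixed $m$, uniformly in the block. Then $\eta T^b/H$ has uniformly exponential tails and $\limsup E(\eta T^b/H)\le1$. If $P_m\sim m\eta$ in the same sense, then $\eta T^b/H$ converges to the standard exponential law, with all moments.

*Proof.* Alternate blocks of length $mH$ with gaps of length $2H$. Alarm events in different blocks are independent. Taking $m=1$ gives the exponential tails. In general,
$$\limsup P(\eta T^b/H>x)\le e^{-xm/(m+2)}.$$
Under the second assumption, a union bound over the gaps gives
$$\liminf P(\eta T^b/H>x)\ge e^{-xm/(m+2)}-2x/(m+2).$$
Let $m\to\infty$ and use the tail bound to integrate. $\square$

### 6.4. Proof of Theorem 1

Take $s=q/2$ and $\lambda=a^{12}$. By Lemma 1(b),
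$$J_n^\infty/\sigma=U_n+V_n+L_n,\qquad V_n=\frac1H\sum w^n_{ij}h^*_{ij},\qquad L_n=\frac2H\sum_i\rho^n_i\ell_i,$$
where $\ell_i=X_i^T\Sigma X_i/\sigma$. Put $\Lambda=H^{1-s/2}\epsilon_s$. Then
$$\Lambda=O(a^{-100s}),\qquad\Lambda a^{-s}=H/\gamma_q+O(e^{-ca^3}).$$

Call the following events *exceptional*:
$$\{|h^*_{ij}|>a^{-12}H\},\qquad\Big\{\sum_j\|h^*_{ij}(X_i,\cdot)\|_2^2>a^{-24}H^2\Big\},\qquad\{\ell_i>H^{3/4}\}.$$
Note that $\ell_i=E\{(X_i^TX_j)^2/\sigma\mid X_i\}$ for $|i-j|>M$. By Lemma 4 and the Markov and Jensen inequalities, the three probabilities are at most
$$C\epsilon_sa^{12s}H^{-s},\qquad C\epsilon_sa^{12s}H^{-s/2},\qquad C\epsilon_sH^{-3s/4}.$$
Since $s\ge2$, the sum $\omega$ of the probabilities of all exceptional events is at most $Ca^{12s}\Lambda=o(1)$. Let $\mathcal B$ be their union, and let $\mathcal A$ be the event of an alarm in the block.

*Alarms outside $\mathcal B$.* Apply Lemma 2(b) with $y=a^{-9}$, together with Lemma 1(b). Outside $\mathcal B$ and a negligible event,
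$$\|V\|_\infty+\|L\|_\infty\le a^{-2}. \tag{6.9}$$

Each exceptional event $\mathcal E$ depends on one or two observations. Form $U^{\mathcal E}$ and $V^{\mathcal E}$ by deleting all terms with an index within $M$ of these observations. Both vectors are independent of $\mathcal E$. The bound (6.9) also holds with $V^{\mathcal E}$ in place of $V$.

By (6.6), $\|U-U^{\mathcal E}\|_\infty\le a^{-3}$ outside a negligible event. Using independence and summing over $\mathcal E$, we get, for every $u$,
$$P(\|U\|_\infty>u,\ \mathcal B)\le\omega P(\|U\|_\infty>u-2a^{-3})+O(e^{-ca^3}). \tag{6.10}$$
Combining (6.9), (6.10) and Lemma 7 at the levels $a+O(a^{-2})$ gives
$$P(\mathcal A\setminus\mathcal B)\sim mH/\gamma. \tag{6.11}$$

*Alarms on $\mathcal B$.* An alarm requires one of $\|U\|_\infty$, $\|V\|_\infty$ and $\|L\|_\infty$ to exceed $a/3$. We bound the three contributions, omitting negligible terms.

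By (6.10) and Lemma 7, the contribution of $U$ is at most $C\omega e^{-a^2/20}=O(\Lambda a^{-s})$. The contribution of $L$ requires some $\ell_i>H^{3/4}$, so it is at most $C\Lambda H^{-s/4}=O(\Lambda a^{-s})$.

For $V$, let $\mathcal D$ be the event that, for some $n$, a row sum or a single term of $V_n$ exceeds $c_0a$ in absolute value. Choose $c_0=c_0(M)$ so small that, outside $\mathcal D$, $\|V-V^{\mathcal E}\|_\infty\le a/6$ for every $\mathcal E$. By Lemmas 3(a) and 1(a),
$$P(\mathcal D)\le\frac{C\epsilon_s}{a^s}\Big\{H\cdot H^{-s/2}+H^{-s}\sum_{0<|i-j|<H}\log^s\frac{eH}{|i-j|}\Big\}\le C\Lambda a^{-s}.$$
The remaining contribution is at most
$$\sum_{\mathcal E}P(\mathcal E)\,P(\|V^{\mathcal E}\|_\infty>a/6)\le\omega^2\le Ca^{24s}\Lambda^2=O(\Lambda a^{-s}).$$

Together with (6.11), this proves
$$\{1+o(1)\}\frac{mH}\gamma\le P_m\le\{1+o(1)\}\frac{mH}\gamma+\frac{CH}{\gamma_q}.$$
Lemma 8 gives the upper bound on the ARL, and both limits when $\gamma=o(\gamma_q)$. A union bound with $m=1$ gives $P\{T^\infty\le c\min(\gamma,\gamma_q)\}\le1/2$ for small $c$, and hence the lower bound. $\square$

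### 6.5. Proof of Theorem 2

Here $\sigma\asymp p$. The row sums $\rho^n_i$ vanish, because $(t-1)\alpha_t=H-t$ and $\beta_t=1$. Fix a time $n$ and a coordinate $k$, and write $z=X_{nk}$. Then
$$J_n^\infty=D_0+zD_1+(z^2-1)D_2,$$
where $(D_0,D_1,D_2)$ is independent of $z$ and
$$D_1=\frac4H\sum_jw^n_{nj}\sum_{l\ne k}X_{nl}X_{jk}X_{jl},\qquad D_2=\frac2H\sum_jw^n_{nj}(X_{jk}^2-1).$$
The variable $D_0$ is a conditional expectation of $J_n^\infty$, so $ED_0^2\le Cp^2$ by (6.1). By (6.2), $\sum_j(w^n_{nj})^2\sim H$. Hence $ED_1^2\le Cp/H$ and $ED_2^2\le C/H$.

The Marcinkiewicz–Zygmund and Jensen inequalities give $E|D_2|\ge cH^{-1/2}E|z^2-1|$. By the Paley–Zygmund and Chebyshev inequalities, with probability at least $c_1>0$,
$$|D_2|\ge cH^{-1/2},\qquad|D_1|\le C\sqrt{p/H},\qquad|D_0|\le Cp .$$
These constants depend only on $K$. If also $z^2>Aa\sqrt Hp$, with $A$ large, then $|J_n^\infty|\ge cz^2/(2\sqrt H)>a\sigma$.

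Let $p_0=P(z^2>Aa\sqrt Hp)$. A block has $N=mHp$ pairs $(n,k)$, and $Np_0=O(a^{-2}p^{-1})\to0$. By Bonferroni's inequality, an alarm of the kind just described occurs with probability at least $c_1Np_0-(Np_0)^2$.

Add the events $\{\max_kX_{nk}^2>Aa\sqrt Hp\}$ to the exceptional events of Section 6.4. Each depends on one observation, and still $\omega\to0$. So (6.11) remains valid, and the alarms just counted lie in $\mathcal B$. Therefore
$$P_m\ge\{1+o(1)\}\,mH(\gamma^{-1}+c_1pp_0).$$
Lemma 8 proves (3.1).

For the second assertion, take $A$ corresponding to $K=4$, and put $x^2=2Aa\sqrt Hp$. Let $z=\pm x$, with probability $x^{-q}/2$ each. Otherwise let $z$ be centered normal with variance $(1-x^{2-q})/(1-x^{-q})$. Then $z$ is standardized, $Ez^4\le4$, and eventually $E|z^2-1|\ge1/4$. Also $E|z|^q\le1+E|N(0,1)|^q$ and $pp_0\ge(2A)^{-q/2}/\gamma_q$. Apply (3.1). The equivalence follows from this bound and Theorem 1. $\square$

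### 6.6. Proof of Theorem 3

By (C3), $\psi(x)=E\min\{(x^TX_j)^2/\sigma,\lambda\}$ does not depend on $j$, and $0\le\psi\le\lambda$. Lemma 1(b) gives
$$|J_n^b/\sigma-U_n|=\Big|\frac2H\sum_i\rho_i^n\psi(X_i)\Big|\le\frac{C\lambda\log H}H\le a^{-2}.$$
Thus $P_m\sim mH/\gamma$ by Lemma 7. Apply Lemma 8. $\square$

### 6.7. Proof of Theorem 4

Since $\Delta^2=O(\sigma)$ and $\Psi(x)\le Cx$, we have $H/2\ge d\ge ca\to\infty$.

Let $\psi_0(x)$ and $\psi_1(x)$ be $E\min\{(x^TX_j)^2,b\}$ for $j\le\tau$ and $j>\tau$, respectively. Let $\mu_{00},\mu_{01},\mu_{11}$ be the means of the kernel for independent pairs containing zero, one and two post-change observations. These quantities are well defined in both cases of the theorem. Put $D_b=\mu_{00}-2\mu_{01}+\mu_{11}$, and let $\xi_j$ be $(\psi_1-\psi_0)(X_j)$ minus its mean.

Define $U_n$ as before, from the canonical part of $\min\{(x^Ty)^2,b\}/\sigma$ under the present laws. Then
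$$J_n^b=\sigma U_n+\frac2H\sum_i\rho_i^n\psi_0(X_i)+\frac2H\sum_{i>\tau}\sum_jw^n_{ij}\xi_j+\frac{D_b}H\sum_{i,j>\tau}w^n_{ij}. \tag{6.12}$$
We claim that, for $|i-j|>M$,
$$\|\min\{(X_i^TX_j)^2,b\}\|_2\le C\sigma,\qquad E\xi_j^2\le C\sigma\Delta^2,\qquad D_b\sim\Delta^2. \tag{6.13}$$
Put $B=\Gamma_j^T(\Sigma'-\Sigma)\Gamma_j$, so that $\|B\|_F^2\le C\sigma\Delta^2$. In case (i), $D_b=\Delta^2$ and $\xi_j=Z^TBZ-\operatorname{tr}B$. The claim follows from (6.5) and Lemma 4, used with $r=1$.

In case (ii), put $s=\min(q,4)/2$. The assumptions give (6.3). They also give $\lambda\epsilon_s=O(\Delta^2/\sigma)=O(1)$, because $\lambda e^{-c\lambda^{1/4}}=O(1/H)$ and $\Delta^2/\sigma\ge1/H$. Lemma 4 yields
$$E\min(\zeta^2,\lambda)^2\le1+C\int_1^\lambda x^{1-s}(r^{1-s}+e^{-cx^{1/4}})\,dx\le C,$$
and $|D_b-\Delta^2|\le C\sigma\epsilon_s=o(\Delta^2)$.

For the variance, write $(\psi_1-\psi_0)(X_j)=\operatorname{tr}B+\xi'+\xi''$, where $\xi'$ is the off-diagonal part of $Z^TBZ$. Then $E\xi'^2\le2\|B\|_F^2$. The remainder $\xi''$ consists of $\sum B_{\alpha\alpha}(z_\alpha^2-1)$ and two conditional means of the excess over $b$. We have $\sum|B_{\alpha\alpha}|\le C\sigma$ and $\max|B_{\alpha\alpha}|\le C\sigma/r$. The von Bahr–Esseen inequality and Lemma 4 give $E|\xi''|^s\le C\sigma^s\epsilon_s$. Since $|\psi_1-\psi_0|\le b$, symmetrization gives
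$$E\xi_j^2\le C(E\xi'^2+b^{2-s}E|\xi''|^s)\le C\sigma\Delta^2 .$$
This proves (6.13).

Now take $n=\tau+k$, with $1\le k\le2d$. The following bounds on the terms of (6.12) are uniform in $k$.

- The first term is $O_P(\sigma)$, by Lemma 3(b).
- The second is $O_P(\sigma H^{-1/2}\log H)$, by Lemma 1(b) and $\max_i\psi_0(X_i)=O_P(\sigma\sqrt H)$.
- The third is $O_P(d\Delta\sqrt{\sigma/H})$, by Lemma 3(a). Since $d\le CH\sqrt\theta$, this is $O_P(\sigma\sqrt a)$.
- The fourth is $H\Delta^2\{\Psi(k/H)+o(\theta)\}$, by Lemma 1(d), because $H^2\theta\asymp d^2\log(eH/d)$ and $d\to\infty$.

Consequently,
$$\max_{k\le2d}\Big|\frac{J^b_{\tau+k}}{a\sigma}-\frac{\Psi(k/H)}{\Psi(d/H)}\Big|\to0\quad\text{in probability}. \tag{6.14}$$
Fix $x_0<1/2$ and a small $\varepsilon>0$. By Proposition 1, the ratios $\Psi\{(1\pm\varepsilon)x\}/\Psi(x)$ are bounded away from one on $0<x\le x_0$. Since $\Psi$ is increasing on $[0,1/2]$ and $\limsup d/H<1/2$, the theorem follows. $\square$

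### 6.8. Proof of Theorem 5

Put $s=\min(q,4)/2$. Each summand of the trace estimator is unbiased, and has $L^s$ norm $O(\sigma)$ by Lemma 4. Its indices are within $M$ of those of $O(n_0)$ other summands. Greedy coloring therefore splits the summands into $O(n_0)$ families, each with $O(n_0)$ independent members.

Applying the von Bahr–Esseen inequality to each family gives
$$\hat\sigma/\sigma-1=O_P(n_0^{1/s-1}).$$
This is $o_P(1)$, and under (C2) it is $o_P(a^{-3})$. With probability tending to one, $\hat b$ is one of at most four deterministic values in $[\lambda\sigma/2,4\lambda\sigma]$. It suffices to treat each value separately. The delay assertion then follows from (6.14).

Under $H_0$, let $T_\pm$ use the thresholds $(a\pm a^{-2})\sigma$. By Theorem 1 or 3, both are asymptotically exponential with mean $\gamma\{1+o(1)\}$. On $\{|\hat\sigma/\sigma-1|\le a^{-3}\}$ we have $T_-\le\hat T\le T_+$.

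Let $T'_\pm$ be the same rules with alarms in the first $2H$ steps ignored. They are independent of the training sample, have the same limit laws and asymptotic means, and have second moments $O(\gamma^2)$. On the event above,
$$T_-'\,1\{T_->2H\}\le\hat T\le T_+' .$$
Since $P(T_-\le2H)\to0$, Cauchy–Schwarz gives $E(T_-';\,T_-\le2H)=o(\gamma)$. Take conditional probabilities and expectations given the training sample, and apply Markov's inequality to the error terms. This proves both assertions under $H_0$. $\square$

## References

Avanesov, V. and Buzun, N. (2018). Change-point detection in high-dimensional covariance structure. *Electron. J. Statist.* 12.

Bao, Z., Cheong, K. M., Li, Y. and Qiu, J. (2026). A spectral approach for online covariance change point detection. arXiv:2601.22602.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41.

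*Cramér-type moderate deviations for high-dimensional U-statistics* (2026). arXiv:2612.09435.

Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*. Birkhäuser.

Houdré, C. and Reynaud-Bouret, P. (2003). Exponential inequalities, with constants, for U-statistics of order two. In *Stochastic Inequalities and Applications*. Birkhäuser.

Kuchibhotla, A. K., Mukherjee, S. and Banerjee, D. (2021). High-dimensional CLT: improvements, non-uniform extensions and large deviations. *Bernoulli* 27.

Leadbetter, M. R., Lindgren, G. and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes*. Springer.

Li, L. and Li, J. (2019). Online change-point detection in high-dimensional covariance structure with application to dynamic networks. arXiv:1911.07762. Journal version: *J. Mach. Learn. Res.* 24(51), 2023. Our comparisons refer to the arXiv text.

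Lorden, G. (1971). Procedures for reacting to a change in distribution. *Ann. Math. Statist.* 42.

Nagaev, S. V. (1979). Large deviations of sums of independent random variables. *Ann. Probab.* 7.

Page, E. S. (1954). Continuous inspection schemes. *Biometrika* 41.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.

Siegmund, D. (1985). *Sequential Analysis*. Springer.

Tang, E. Y. N., Chen, Y., Li, M. and Yu, Y. (2026). Online change point detection under heavy-tailedness and contamination. arXiv:2606.09737.
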